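# A short proof of the oracle property of envelope-based sparse partial least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Su (*Ann. Statist.* **48** (2020) 161–182) showed that the envelope-based sparse partial least squares estimator is $\sqrt n$-consistent, selects the active predictors, and has the same normal limit as the oracle estimator. We give a short, self-contained proof under their hypotheses. It rests on one inequality: the population objective function grows quadratically away from the envelope. The inequality follows from Schur's determinant formula and a Krylov recursion, so no Hessian is computed and no calculus on manifolds is used. It holds globally, which extends the result from a local minimizer to the global minimizer. Its constant is free of the number of predictors, so the same argument gives the convergence rate and selection consistency when that number grows.

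*Key words and phrases.* Envelope model, partial least squares, oracle property, canonical correlation, Krylov subspace.

## 1. Introduction

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^r$ satisfying

$$Y=\mu+\beta^T(X-\mu_X)+\varepsilon. \tag{1}$$

Here $X$ has mean $\mu_X$ and covariance matrix $\Sigma_X>0$. The error $\varepsilon$ is centered, is independent of $X$, and has covariance matrix $\Sigma_{Y|X}>0$.

Cook, Helland and Su (2013) identified the subspace estimated by partial least squares as an envelope in the sense of Cook, Li and Chiaromonte (2010). Zhu and Su (2020) penalized the corresponding likelihood to obtain the envelope-based sparse partial least squares (E-SPLS) estimator. Their main result, stated in three parts as their Theorems 1–3, is that this estimator has the oracle property. Their Theorems 4 and 5 let $p$ grow with $n$. Related results are due to Su et al. (2016) for response selection and to Guo, Balakrishnan and He (2023) for reduced-rank regression.

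The difficulty is that the objective function is a nonconvex combination of three log-determinants. The usual treatment of penalized estimators, following Fan and Li (2001), expands the objective to second order on a shrinking ball. One must then show that the resulting quadratic form is positive definite. Limit distributions for envelope estimators are commonly obtained separately, from the theory of overparameterized models in Shapiro (1986); Osumi, Okazaki and Kawano (2026) is a recent example. The work closest to ours is Cook and Zhang (2016). They showed that the envelope uniquely minimizes the population objective, and that the unpenalized estimator is $\sqrt n$-consistent when its input matrices are. Our Lemma 1 is a quantitative form of their uniqueness result.

Three observations shorten the proof. First, the population objective measures the canonical correlations (Hotelling (1936)) between the discarded part of $X$ and the remaining variables. If these are small, the discarded directions are nearly orthogonal to $\Sigma_X\beta,\Sigma_X^2\beta,\ldots$, which span the envelope. This yields quadratic growth without differentiation. The Krylov description of the target subspace is known; see Helland (1990) and Cook, Helland and Su (2013). Second, quadratic growth gives one deterministic error bound that serves for both fixed and growing $p$. This step is a standard device in perturbation analysis (Bonnans and Shapiro (2000)). Third, the oracle estimator is itself an E-SPLS estimator, with penalty weights $0$ and $\infty$, so it needs no limit theory of its own. None of the results just cited is assumed below.

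Section 2 recalls the model, Section 3 states the theorems, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Review of envelopes

**2.1. The predictor envelope model.** The envelope $\mathcal E$ is the smallest subspace of $\mathbb R^p$ that contains $\operatorname{span}(\beta)$ and is invariant under $\Sigma_X$. Let $d=\dim\mathcal E$, and let $(\Gamma,\Gamma_0)$ be an orthogonal matrix with $\operatorname{span}(\Gamma)=\mathcal E$. Then

$$\beta=\Gamma\eta,\qquad \Sigma_X=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T, \tag{2}$$

with $\Omega,\Omega_0>0$. We take $0<d<p$. Otherwise there is nothing to optimize, and the estimator is zero or ordinary least squares.

Order the predictors so that the first $d$ rows of $\Gamma$ form a nonsingular matrix $\Gamma_1$. Following Cook, Forzani and Su (2016), put

$$G_A=\begin{pmatrix}I_d\\ A\end{pmatrix},\qquad A\in\mathbb R^{(p-d)\times d}.$$

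The true value $A^*$ is defined by $G_{A^*}=\Gamma\Gamma_1^{-1}$. As in the theorems of Zhu and Su, $d$ and the choice of these rows are given.

**2.2. The objective function.** Let $\theta=(M,\Sigma,K)$, where $M$ and $\Sigma$ are positive definite $p\times p$ matrices and $K$ is $p\times r$. With $G=G_A$, define

$$
\begin{aligned}
L(A,\theta)&=\log|G^TMG|+\log|G^T\Sigma^{-1}G|-2\log|G^TG|,\\
b(A,\theta)&=G(G^T\Sigma G)^{-1}G^TK.
\end{aligned} \tag{3}
$$

Both depend on $G$ only through its span. Write $S_X$, $S_Y$, $S_{XY}$ for the sample covariance matrices, and set

$$S_{X|Y}=S_X-S_{XY}S_Y^{-1}S_{XY}^T,\qquad \hat\theta=(S_{X|Y},S_X,S_{XY}).$$

The normal-theory maximum likelihood estimator of $\mathcal E$ minimizes $L(\cdot,\hat\theta)$, and $b(\cdot,\hat\theta)$ gives the corresponding estimator of $\beta$.

## 3. The E-SPLS estimator

**3.1. Formulation.** The sparse model adds to (2) the requirement

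$$\Gamma=\begin{pmatrix}\Gamma_{\mathcal A}\\0\end{pmatrix}, \tag{4}$$

where $\Gamma_{\mathcal A}$ has $p_{\mathcal A}$ rows, all nonzero. Let $\beta_{\mathcal A}=\Gamma_{\mathcal A}\eta$ and $q=p_{\mathcal A}-d$, and let $a_i^T$ be row $i$ of $A$. Then $a_i^*\ne0$ exactly when $i\le q$.

The E-SPLS estimator is $\hat\beta=b(\hat A,\hat\theta)$, where $\hat A$ minimizes

$$F(A)=L(A,\hat\theta)+\sum_{i=1}^{p-d}\lambda_i\|a_i\|. \tag{5}$$

The weights $\lambda_i\geq 0$, written $\lambda w_i$ by Zhu and Su, may depend on the data. Limits involving them are understood in probability. We also allow $\lambda_i=\infty$, which imposes the constraint $a_i=0$. Put

$$\lambda_{\mathcal A}=\max_{i\le q}\lambda_i,\qquad \lambda_{\mathcal I}=\min_{i>q}\lambda_i,$$

with $\max\emptyset=0$ and $\min\emptyset=\infty$.

The oracle estimator $\hat\beta_{\mathcal A,O}$ is the normal-theory maximum likelihood estimator when the zero rows in (4) are known. It is obtained by minimizing $L(\cdot,\hat\theta)$ over the $d$-dimensional subspaces of $\mathbb R^{p_{\mathcal A}}\times\{0\}$ and taking the active rows of $b(\cdot,\hat\theta)$. As in model (9) of Zhu and Su, it uses the data on all $p$ predictors.

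**3.2. Theoretical properties.** The theorems are numbered as in Zhu and Su (2020). In the first three, the distribution of $(X,Y)$ is fixed.

**Theorem 1.** *Suppose that (1), (2) and (4) hold, $E\|X\|^4<\infty$, and $\sqrt n\lambda_{\mathcal A}\to0$. With probability tending to 1, $F$ attains its global minimum. For any global minimizer $\hat A$, both $\hat A-A^*$ and $\hat\beta-\beta$ are $O_p(n^{-1/2})$.*

In particular, a $\sqrt n$-consistent local minimizer exists, which is the original assertion. The next two theorems apply to every such local minimizer.

**Theorem 2.** *Suppose also that $\sqrt n\lambda_{\mathcal I}\to\infty$, and let $\hat A$ be any $\sqrt n$-consistent local minimizer of $F$. Then*

$$P(\hat a_i\neq0\text{ for all }i\le q,\ \ \hat a_i=0\text{ for all }i>q)\to1. \tag{6}$$

**Theorem 3.** *In the setting of Theorem 2, $\sqrt n\operatorname{vec}(\hat\beta_{\mathcal A}-\beta_{\mathcal A})$ and $\sqrt n\operatorname{vec}(\hat\beta_{\mathcal A,O}-\beta_{\mathcal A})$ converge to the same centered normal distribution. Their difference tends to zero in probability.*

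Only two moments of $\varepsilon$ are assumed, so $S_Y$ and $S_{X|Y}$ need not be $\sqrt n$-consistent. The proof deals with this by leaving $S_Y$ in the population objective, where it does not move the minimizer.

Now let $p=p_n\to\infty$. Write $\Sigma_{X|Y}=\Sigma_X-\Sigma_{XY}\Sigma_Y^{-1}\Sigma_{XY}^T$. Let $s$ be the larger of the numbers of nonzero entries below the diagonal in $\Sigma_X^{-1}$ and in $\Sigma_{X|Y}^{-1}$, and put

$$\tau_n=\sqrt{(p_n+s)\log(p_n)/n}.$$

In $\hat\theta$, each of $S=S_{X|Y}$ and $S=S_X$ is now replaced by the inverse of the SPICE estimator of Rothman et al. (2008),

$$\hat\Theta=\arg\min_{\Theta>0}\Big\{\operatorname{tr}(S\Theta)-\log|\Theta|+\rho\sum_{i\ne j}|\Theta_{ij}|\Big\}. \tag{7}$$

We make the asymptotic regime explicit. Growth comes from the inactive predictors, so $\Gamma_{\mathcal A}$, $\Omega$, $\eta$ and $\Sigma_{Y|X}$ are fixed. The tuning parameter is $\rho=k_0\sqrt{\log(p_n)/n}$ for a sufficiently large constant $k_0$. Finally, $\tau_n\to0$.

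**Theorem 4.** *In this regime, suppose that (1), (2) and (4) hold, and that $\underline kI\le\Sigma_{X|Y}\le\Sigma_X\le\bar kI$ for positive constants $\underline k,\bar k$. Suppose that the standardized coordinates of $X$ and $\varepsilon$ are sub-Gaussian with bounded parameters. If $\lambda_{\mathcal A}=O_p(\tau_n)$, then $F$ attains its global minimum with probability tending to 1, and any global minimizer satisfies*

$$\|\hat A-A^*\|_F+\|\hat\beta-\beta\|_F=O_p(\tau_n).$$

**Theorem 5.** *If also $\lambda_{\mathcal I}/\tau_n\to\infty$, then (6) holds for any local minimizer with $\|\hat A-A^*\|_F=O_p(\tau_n)$.*

## 4. Discussion

Theorems 1–3 recover the oracle property with no added hypothesis and extend it to the global minimizer. For growing $p$, Zhu and Su's statements do not specify $\rho$ or how the active parameters vary, and they list $\tau_n\to0$ only in Theorem 5. Theorems 4 and 5 are proved here in the regime described above. We do not treat their extension to generalized linear models, or rederive their closed form for the oracle variance under normality.

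Zhu and Su describe their proofs as using manifold techniques, and they analyze the oracle estimator in a separate proposition. Those proofs are in a supplement that we have not consulted. The comparison of methods in Section 1 rests on that description and on our recollection of the second-order expansions in Su et al. (2016).

## Appendix: Proofs

### A.1. A deterministic bound

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The norm of a triple is the largest spectral norm of its components. For an $r\times r$ matrix $T>0$, put

$$M_T=\Sigma_X-\Sigma_{XY}T^{-1}\Sigma_{XY}^T,\qquad \theta_T=(M_T,\Sigma_X,\Sigma_{XY}).$$

Fix $\kappa\ge1$, and call $T$ *admissible* if all eigenvalues of $T$, $M_T$ and $\Sigma_X$ lie in $[1/\kappa,\kappa]$. Constants in this subsection are positive and depend only on $\kappa$, $\Gamma_{\mathcal A}$, $\Omega$ and $\eta$. In particular, they do not depend on $p$. The value of $C$ may change from line to line.

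**Lemma 1 (Quadratic growth).** *There is a constant $c$ such that, for all admissible $T$ and all $A$,*

$$L(A,\theta_T)-L(A^*,\theta_T)\ge c\min(1,\|A-A^*\|_F)^2.$$

*Proof.* Take an orthogonal matrix $(H,H_0)$ with $\operatorname{span}(H)=\operatorname{span}(G_A)$. Put

$$t=\|A-A^*\|_F,\qquad \delta=\|(H_0^T\Sigma_XH,\ H_0^T\Sigma_{XY})\|_F.$$

*Step 1: the objective controls $\delta$.* Since $T>0$ and $M_T>0$, the matrix

$$W=\begin{pmatrix}\Sigma_X&\Sigma_{XY}\\ \Sigma_{XY}^T&T\end{pmatrix}$$

is positive definite, and $\|W\|\le\|\Sigma_X\|+\|T\|\le2\kappa$. Compute covariances as if $W$ were the covariance matrix of $(X,Y)$. Let $U=(H^TX,Y)$, $V=H_0^TX$ and $R=\Sigma_V^{-1/2}\Sigma_{VU}\Sigma_U^{-1/2}$. Then $\delta=\|\Sigma_{VU}\|_F\le2\kappa\|R\|_F$. Schur's determinant formula gives

$$|\Sigma_U|=|T|\,|H^TM_TH|,\qquad |\Sigma_V|=|\Sigma_X|\,|H^T\Sigma_X^{-1}H|,\qquad |W|=|\Sigma_U|\,|\Sigma_V|\,|I-RR^T|.$$

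Hence $L(A,\theta_T)$ equals $-\log|I-RR^T|$ plus a term free of $A$. At $A^*$ we have $R=0$, by (2) and $\Sigma_{XY}=\Gamma\Omega\eta$. Applying $-\log(1-x)\ge x$ to the eigenvalues of $RR^T$ gives

$$L(A,\theta_T)-L(A^*,\theta_T)=-\log|I-RR^T|\ge\|R\|_F^2\ge\delta^2/(2\kappa)^2. \tag{8}$$

*Step 2: $\delta$ controls the angle to the envelope.* Let $K_j=\Sigma_X^j\beta=\Gamma\Omega^j\eta$. Since $K_1=\Sigma_{XY}$, we have $\|H_0^TK_1\|_F\le\delta$. The identity

$$H_0^TK_{j+1}=(H_0^T\Sigma_XH)H^TK_j+(H_0^T\Sigma_XH_0)H_0^TK_j$$

gives $\|H_0^TK_{j+1}\|_F\le\delta\|\Omega^j\eta\|+\kappa\|H_0^TK_j\|_F$. By induction,

$$\|H_0^T\Gamma D\|_F\le C\delta,\qquad\text{where } D=(\Omega\eta,\ldots,\Omega^d\eta).$$

By the Cayley–Hamilton theorem, $\operatorname{span}(D)$ is invariant under $\Omega$. It is therefore invariant under $\Omega^{-1}$, and so contains the columns of $\eta$. Thus $\operatorname{span}(\Gamma D)$ is $\Sigma_X$-invariant and contains $\operatorname{span}(\beta)$. Minimality of $\mathcal E$ forces $\operatorname{rank}D=d$. Multiplying by a right inverse of $D$ yields $\|H_0^T\Gamma\|_F\le C\delta$.

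*Step 3: the angle controls $t$.* The matrix $B=(A,-I_{p-d})$ satisfies $BG_A=0$, so $B=BH_0H_0^T$. Hence

$$A-A^*=BG_{A^*}=BH_0(H_0^T\Gamma)\Gamma_1^{-1}.$$

Since $\|B\|\le1+\|A^*\|+t$, we obtain $t\le C(1+t)\delta$. Thus $\min(1,t)\le2t/(1+t)\le 2C\delta$, and (8) finishes the proof. ∎

Write $\nabla$ for the gradient in $A$. Lemma 1 and (2) show that, for every admissible $T$,

$$\nabla L(A^*,\theta_T)=0,\qquad b(A^*,\theta_T)=\beta. \tag{9}$$

**Lemma 2 (Continuity).** *Let $T$ be admissible, and restrict $\theta$ to $\|\theta-\theta_T\|\le1/(2\kappa)$.*

(a) *For all $A$, $|L(A,\theta)-L(A,\theta_T)|\le C\|\theta-\theta_T\|$.*

(b) *On $\|A-A^*\|_F\le1$, the maps $\nabla L$ and $b$ are $C$-Lipschitz in $(A,\theta)$, with $A$ and the values measured in Frobenius norm.*

*Proof.* (a) Put $x=\kappa\|\theta-\theta_T\|\le1/2$. Then $(1-x)M_T\le M\le(1+x)M_T$ and $(1-x)\Sigma_X\le\Sigma\le(1+x)\Sigma_X$. Each of the first two terms of $L$ therefore changes by at most $-d\log(1-x)\le2dx$.

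(b) The gradient consists of the last $p-d$ rows of

$$2MG(G^TMG)^{-1}+2\Sigma^{-1}G(G^T\Sigma^{-1}G)^{-1}-4G(G^TG)^{-1}.$$

The eigenvalues of $M$ and $\Sigma$ lie in $[1/(2\kappa),2\kappa]$, and $I\le G^TG\le CI$. So every factor here and in $b$, including each inverse, has spectral norm at most $C$. The identity $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$ shows that these factors, and hence their products, are $C$-Lipschitz in spectral norm. The values have $d$ or $r$ columns, so passing to Frobenius norm costs only a constant. ∎

**Proposition 1.** *There are constants $c_0,C_0$ with the following property. Let $T$ be admissible, put $e=\|\hat\theta-\theta_T\|$, and suppose that $e+\lambda_{\mathcal A}\le c_0$.*

(a) *$F$ attains its minimum, and every global minimizer satisfies $\|\hat A-A^*\|_F\le C_0(e+\lambda_{\mathcal A})$.*

(b) *If $\hat A$ is a local minimizer with $t=\|\hat A-A^*\|_F\le1$, then $\|\hat\beta-\beta\|_F\le C_0(e+t)$, and $\hat a_i=0$ whenever $\lambda_i>C_0(e+t)$.*

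*Proof.* Take $c_0\le1/(2\kappa)$.

(a) Given $A$, put $t=\|A-A^*\|_F$ and $u=\min(1,t)$. The values of $L(\cdot,\hat\theta)-L(\cdot,\theta_T)$ at $A$ and $A^*$ differ by at most $Ceu$. For $t\ge1$ this follows from Lemma 2(a), and for $t\le1$ from Lemma 2(b) and the mean value theorem. In moving from $A^*$ to $A$, the penalty falls by at most

$$\lambda_{\mathcal A}\sum_{i\le q}\min(\|a_i^*\|,t)\le C\lambda_{\mathcal A}u.$$

Lemma 1 now gives

$$F(A)-F(A^*)\ge u\{cu-C(e+\lambda_{\mathcal A})\}. \tag{10}$$

For $c_0$ small enough, the right side is at least $c/2$ whenever $t\ge1$. Since $F$ is lower semicontinuous, it attains its minimum, and every minimizer has $u=t<1$. At a minimizer the left side of (10) is nonpositive, so $t\le C(e+\lambda_{\mathcal A})/c$.

(b) By (9) and Lemma 2(b), both $\|\hat\beta-\beta\|_F$ and $\|\nabla L(\hat A,\hat\theta)\|_F$ are at most $C_0(e+t)$. We finish with the usual stationarity argument (Fan and Li (2001), Zou (2006)). If $\hat a_i\ne0$, then $\lambda_i$ is finite and $F$ is differentiable in $a_i$ at $\hat A$, with

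$$\nabla_{a_i}L(\hat A,\hat\theta)+\lambda_i\hat a_i/\|\hat a_i\|=0.$$

Taking norms gives $\lambda_i\le C_0(e+t)$. ∎

### A.2. Fixed dimension

*Proof of Theorems 1 and 2.* We apply Proposition 1 with $T=S_Y$. The covariance matrix of $(X,Y)$ is positive definite, and $S_Y\to\Sigma_Y$ by the law of large numbers. Hence, for a suitable $\kappa$, $S_Y$ is admissible with probability tending to 1.

We have $S_{XY}=S_X\beta+S_{X\varepsilon}$. Also $E\|X\|^4<\infty$, and $E\|X\|^2\|\varepsilon\|^2<\infty$ by independence. The central limit theorem therefore gives a centered normal limit for $\sqrt n(S_X-\Sigma_X,\,S_{XY}-\Sigma_{XY})$. Moreover,

$$S_{X|Y}-M_{S_Y}=(S_X-\Sigma_X)-(S_{XY}-\Sigma_{XY})S_Y^{-1}S_{XY}^T-\Sigma_{XY}S_Y^{-1}(S_{XY}-\Sigma_{XY})^T.$$

By Slutsky's theorem,

$$Z_n=\sqrt n(\hat\theta-\theta_{S_Y})\quad\text{has a centered normal limit.} \tag{11}$$

Thus $e=O_p(n^{-1/2})$, and Proposition 1 gives Theorem 1.

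In Theorem 2, $e+t=O_p(n^{-1/2})$. With probability tending to 1, therefore, $C_0(e+t)<\lambda_{\mathcal I}$ and $t<\min(1,\min_{i\le q}\|a_i^*\|)$. The inactive rows then vanish by Proposition 1(b), and the bound on $t$ keeps the active rows nonzero. ∎

*Proof of Theorem 3.* By Theorem 2, we may restrict attention to matrices $A$ whose inactive rows vanish. Let $\alpha$ list the remaining entries, and let $g(\alpha,\theta)$ be the gradient of $L$ in $\alpha$. If $q=0$, the terms involving $\alpha$ below are absent.

The penalty is $\sqrt q\lambda_{\mathcal A}$-Lipschitz in $\alpha$. Local minimality and (9) give, with probability tending to 1,

$$\|g(\hat\alpha,\hat\theta)\|\le\sqrt q\lambda_{\mathcal A}=o_p(n^{-1/2}),\qquad g(\alpha^*,\theta_{S_Y})=0,\qquad b(\alpha^*,\theta_{S_Y})=\beta.$$

The points $(\hat\alpha,\hat\theta)$ and $(\alpha^*,\theta_{S_Y})$ differ by $O_p(n^{-1/2})$. Both converge in probability to $(\alpha^*,\theta_{\Sigma_Y})$, near which $g$ and $b$ are smooth. Denote their partial derivatives at that point by subscripts. First-order expansion gives

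$$
\begin{aligned}
g_\alpha\sqrt n(\hat\alpha-\alpha^*)+g_\theta Z_n&=o_p(1),\\
\sqrt n(\hat\beta-\beta)&=b_\alpha\sqrt n(\hat\alpha-\alpha^*)+b_\theta Z_n+o_p(1).
\end{aligned}
$$

Lemma 1 implies that the Hessian satisfies $g_\alpha\ge2cI$, so it is invertible. Consequently

$$\sqrt n(\hat\beta-\beta)=(b_\theta-b_\alpha g_\alpha^{-1}g_\theta)Z_n+o_p(1). \tag{12}$$

By (11), this has a centered normal limit. The leading term does not involve the weights.

Now take $\lambda_i=0$ for $i\le q$ and $\lambda_i=\infty$ for $i>q$. These weights satisfy the conditions of Theorems 1 and 2, so (12) holds for the resulting global minimizer. This minimization is the oracle problem, except that it omits the subspaces of $\mathbb R^{p_{\mathcal A}}\times\{0\}$ that are not of the form $\operatorname{span}(G_A)$. Each omitted subspace is a limit of included ones with $\|A\|_F\to\infty$. When $e\le c_0$, (10) and continuity show that its objective value is at least $F(A^*)+c/2$, so it is not a minimizer.

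Thus, with probability tending to 1, the two problems have the same solutions. Hence (12) also holds for the oracle estimator, with the same leading term. Taking the active rows proves the theorem. ∎

### A.3. Growing dimension

*Proof of Theorems 4 and 5.* The fixed matrix $T=\Sigma_Y=\eta^T\Omega\eta+\Sigma_{Y|X}$ is admissible for some $\kappa$ independent of $n$. The constants in Proposition 1 are then independent of $n$. It suffices to show that

$$e=\|\hat\theta-\theta_{\Sigma_Y}\|=O_p(\tau_n),$$

since both theorems then follow from Proposition 1 exactly as Theorems 1 and 2 did, with $\tau_n$ in place of $n^{-1/2}$. This is essentially the rate of Rothman et al. (2008). We include a proof that covers sub-Gaussian data and the residual matrix $S_{X|Y}$.

Each coordinate of $Y-\mu$ is a fixed linear combination of errors and centered active predictors. So all coordinates of $(X,Y)$ are sub-Gaussian with bounded parameters, and products of two centered coordinates are uniformly subexponential. By Bernstein's inequality (Vershynin (2018), Sections 2.7–2.8), the sample mean of such a coordinate or product deviates from its expectation by more than $x\in(0,1]$ with probability at most $2\exp(-c'nx^2)$, for a constant $c'>0$.

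By a union bound, with probability tending to 1, every entry of the sample covariance matrix of $(X,Y)$ has error at most a constant times $\sqrt{\log(p_n)/n}$. The same holds for $S_{X|Y}$, because $r$ and $\Sigma_Y>0$ are fixed and the entries of $\Sigma_{XY}$ are bounded. For $k_0$ large, we may therefore assume that all entries of $S_X$, $S_{X|Y}$ and $S_{XY}$ have error at most $\rho$. In particular, $\|S_{XY}-\Sigma_{XY}\|\le\rho\sqrt{p_nr}=O(\tau_n)$.

Let $S$ be $S_X$ or $S_{X|Y}$, let $\Theta$ be the inverse of its population counterpart, and put $\Delta=\hat\Theta-\Theta$. Stationarity in (7) gives $\hat\Theta^{-1}=S+\rho N$, where $N_{ii}=0$, $|N_{ij}|\le1$, and $N_{ij}\hat\Theta_{ij}=|\hat\Theta_{ij}|$ for $i\ne j$. Therefore

$$
\frac{\|\Delta\|_F^2}{\kappa(\kappa+\|\Delta\|_F)}
\le\operatorname{tr}(\Theta^{-1}\Delta\hat\Theta^{-1}\Delta)
=\sum_{i,j}(\Theta^{-1}-S-\rho N)_{ij}\Delta_{ij}
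\le2\rho\sqrt{p_n+2s}\,\|\Delta\|_F.
$$

The first inequality uses $\|\Theta\|\le\kappa$ and $\|\hat\Theta\|\le\kappa+\|\Delta\|_F$. For the last, the terms with $\Theta_{ij}=0$ are nonpositive. There are at most $p_n+2s$ other terms, each at most $2\rho|\Delta_{ij}|$.

Since $\rho\sqrt{p_n+2s}=O(\tau_n)$ and $\tau_n\to0$, we get $\|\Delta\|_F=O(\tau_n)$. Finally, $\Theta\ge I/\kappa$ gives $\|\hat\Theta^{-1}-\Theta^{-1}\|=O(\tau_n)$, as required. ∎
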